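\documentclass{article}

\usepackage{booktabs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\DT}{\Delta_\Theta}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\KL}{\operatorname{KL}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Generalised Mixability, Constant Regret, and Tangent Planes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
	\citet{Reid:2014} used convex duality to show that a $\Phi$-mixable loss
	admits constant regret, with a Bregman divergence as the constant. We give
	a shorter, elementary proof. The regret bound says that a certain plane lies
	below $\Phi$. Every such plane lies below a tangent of $\Phi$, and
	mixability says that the player can keep a tangent below $\Phi$ when one
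	round's regret is added to it. The bound therefore passes from each round to
	the next. The constant is unchanged, and $\Phi$ needs to be differentiable
	only at the prior.
\end{abstract}

\section{Introduction}

A forecaster who pools the advice of several experts would like to do nearly as
well as the best of them. For mixable losses, the aggregating algorithm keeps the
shortfall bounded however long the game lasts \citep{Vovk:1990,Vovk:1998}.
\citet{Reid:2014} showed that the Shannon entropy implicit in this result can be
exchanged for a general convex function $\Phi$ on distributions over experts.
Their proof carries the hypothesis over to the convex conjugate $\Phi^*$, tracks
the algorithm in the dual space, and then translates the outcome back. We show
that this round trip can be omitted.

In symbols, let $\tau_\mu$ be the tangent to $\Phi$ at $\mu$, let $r^t(\nu)$ be
the regret in round $t$ to an expert drawn from $\nu$, and put
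$h^t=\tau_\pi+r^1+\dots+r^t$, where $\pi$ is the prior. The bound to be proved is
$h^t\le\Phi$. If it holds at time $t-1$ and the player mixes the experts using a
point $\mu$ where the gap $\Phi-h^{t-1}$ is smallest, then
\[
	h^t \;=\; h^{t-1}+r^t \;\le\; \tau_\mu+r^t \;\le\; \Phi .
\]
The table shows what replaces each part of the dual argument.
\begin{center}
	\small
	\begin{tabular}{p{2.3cm}p{5cm}p{3.4cm}}
		\toprule
		Step & Dual proof & This paper \\
		\midrule
		Using mixability
			& translation invariance of $\Phi^*$ gives a difference of potentials
			& write out the definition \\
		Linking rounds
			& Lagrange multipliers, inversion of $\nabla\Phi$, and invariance of
			  $\nabla\Phi^*$ give a dual recursion
			& add two nonnegative numbers (Lemma~\ref{lem:tangent}) \\
		Concluding
			& telescope, then convert conjugates back to a divergence
			& the inductive claim is the bound \\
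		\bottomrule
	\end{tabular}
\end{center}
The theorem is due to \citet{Reid:2014}, and our choice of $\mu$ is the familiar
rule of following the regularised leader. What we offer is the proof.

\subsection{Prediction With Expert Advice and Mixability}

Fix a set $X$ of observations and a set $\Theta$ of experts, and write $\Delta_X$
and $\DT$ for the distributions on them. A loss $\ell:\Delta_X\to\R^X$ charges
$\ell_x(p)$ for the prediction $p$ when $x$ occurs. In round $t$ the player sees
the experts' predictions $p^t_\theta$, chooses $p^t$, and then sees $x^t$. The
total losses are
\[
	L^T:=\sum_{t=1}^T\ell_{x^t}(p^t),
	\qquad
	L^T_\theta:=\sum_{t=1}^T\ell_{x^t}(p^t_\theta),
\]
and $L^T-L^T_\theta$ is the \emph{regret} to expert $\theta$. Given $\eta>0$, the
loss is \emph{$\eta$-mixable} if each $\mu\in\DT$ and each family
$\{p_\theta\}$ admit a prediction $p$ with
$e^{-\eta\ell_x(p)}\ge\sum_\theta\mu(\theta)e^{-\eta\ell_x(p_\theta)}$ for all
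$x$. The classical result is the following.

\begin{theorem}[\citealp{Vovk:1990}]\label{thm:vovk}
	With finitely many experts and an $\eta$-mixable loss, the player can ensure
	$L^T\le L^T_\theta+\eta^{-1}\log|\Theta|$ for all $T$ and $\theta$.
\end{theorem}

\subsection{Contributions}

We give a self-contained proof of Theorem~2 of \citet{Reid:2014}, including the
stronger form for mixtures of experts that they record after their proof.
Entropies, their divergences $D_\Phi$, and $\Phi$-mixability are defined in
\S\ref{sec:mix}.

\begin{theorem}\label{thm:main}
	Let $\Phi$ be an entropy and $\ell$ a $\Phi$-mixable loss. For each
	$\pi\in\DT$ at which $\Phi$ is differentiable, the player has a strategy
	which, whatever the observations and the experts' predictions, ensures
	\begin{equation}\label{eq:main}
		L^T\le\sum_\theta\nu(\theta)L^T_\theta+D_\Phi(\nu,\pi)
		\qquad\text{for all $T$ and all $\nu\in\DT$.}
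	\end{equation}
	In particular $L^T\le L^T_\theta+D_\Phi(\delta_\theta,\pi)$, where
	$\delta_\theta$ is the point mass at $\theta$.
\end{theorem}

The original statement assumes a differentiable entropy, in which case every
$\pi$ qualifies. Theorem~\ref{thm:vovk} is the case of uniform $\pi$ and
$\Phi=-\eta^{-1}H$, with $H$ the Shannon entropy. Our proof consists of
Lemma~\ref{lem:tangent}, the rewriting of the definition in
\S\ref{sub:phi-mix}, and the induction in \S\ref{sub:proof}. The remarks after it
show that the same reasoning covers the original algorithm and infinite losses.

\subsection{Related Work}

The proof of \citet{Reid:2014} rests on their Lemmas 1, 2, 4 and 5 followed by a
telescoping sum. \citet{Reid:2015} keep the dual approach, and also relate
$\Phi$-mixability to potential-based methods and a Blackwell-like condition. In
that language our inductive claim is $\Phi^*(h^t)\le0$, so the underlying
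potential is theirs, but we need none of its calculus. \citet{Mhammedi:2018}
characterise $\Phi$-mixability and extend the regret bound to infinite losses.
Their bound assumes finitely many outcomes, a twice differentiable Bayes risk,
and an entropy that is differentiable inside every face of the simplex. We borrow
their use of one-sided derivatives to define $D_\Phi$.

Confining the regret vector to a convex set is an idea that goes back to
\citet{Blackwell:1956}; see \citet[Chapters 2 and 3]{Cesa-Bianchi:2006}. For
$\Phi=-\eta^{-1}H$, the condition $h^t\le\Phi$ becomes
$\sum_\theta\pi(\theta)e^{\eta(L^t-L^t_\theta)}\le1$. This is the invariant with
which \citet[\S2]{Chernov:2010} analyse the aggregating algorithm, and our proof
can be read as a version of theirs for general entropies. The identification of
proper losses with tangent planes is found in \citet{Savage:1971}.

Lemma~\ref{lem:tangent} is a weak form of the first-order condition at a minimum.
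The same condition underlies the three-point inequality of \citet{Chen:1993} and
the analysis of following the regularised leader \citep{McMahan:2017}, and these
standard tools also lead to primal proofs. The three-point route combines the
first-order condition with an identity among three divergences, telescopes, and
discards a last nonnegative term. Taking the regret bound itself as the inductive
claim leaves only the first of those steps. We never compare one mixture with the
next, and we need no gradient at any of them.

\section{Generalised Mixability via Tangents}\label{sec:mix}

A Bregman divergence is the gap between a convex function and one of its
tangents. Both the hypothesis and the conclusion of Theorem~\ref{thm:main} can
therefore be read as saying that something lies below $\Phi$. This section sets
up that reading.

\subsection{Preliminaries}

An \emph{entropy} is a convex, lower semi-continuous function $\Phi:\DT\to\R$. A
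\emph{plane} is a function on $\DT$ of the form $h(\nu)=\inner{\nu,v}$ with
$v\in\R^\Theta$. Constants are planes, since $\inner{\nu,\ones}=1$ for the
all-ones vector $\ones$. Inequalities between functions hold pointwise on $\DT$.

For finite $\Theta$, compactness ensures that $\Phi-h$ has a minimiser for every
plane $h$. For infinite $\Theta$ we keep the conventions of
\citet[\S2.1]{Reid:2014}: vectors belong to the dual space of $\DT$, and this
minimum is attained. They use attainment in their equation~(5) and to define
their algorithm.

The \emph{tangent} to $\Phi$ at $\mu$ and the \emph{Bregman divergence} are
\begin{align*}
	\tau_\mu(\nu)
	&:=\Phi(\mu)+\lim_{s\downarrow0}\frac{\Phi(\mu+s(\nu-\mu))-\Phi(\mu)}{s},\\
	D_\Phi(\nu,\mu)&:=\Phi(\nu)-\tau_\mu(\nu).
\end{align*}
By convexity the quotient is nondecreasing in $s$. So the limit exists in
$[-\infty,\infty)$, and comparison with $s=1$ gives $\tau_\mu\le\Phi$. If $\Phi$
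is differentiable at $\mu$, then $\tau_\mu$ is the plane
$\nu\mapsto\Phi(\mu)+\inner{\nu-\mu,\nabla\Phi(\mu)}$ and $D_\Phi$ has its usual
meaning.

\begin{lemma}\label{lem:tangent}
	If $h\le\Phi$ is a plane and $\mu$ minimises $\Phi-h$, then $h\le\tau_\mu$.
\end{lemma}
\begin{proof}
	Fix $\nu\in\DT$. The value of $\Phi-h$ at $\mu$ is nonnegative. Its one-sided
	derivative at $\mu$ in the direction $\nu-\mu$ is also nonnegative, because
	$\mu$ is a minimiser. These two numbers add up to $\tau_\mu(\nu)-h(\nu)$.
\end{proof}

\subsection{$\Phi$-Mixability}\label{sub:phi-mix}

Given expert predictions $\{p_\theta\}$, let
$\alpha(x):=(\ell_x(p_\theta))_{\theta\in\Theta}$ be their vector of losses on
$x$.

\begin{definition}\label{def:mix}
	The loss $\ell$ is \emph{$\Phi$-mixable} if each $\mu\in\DT$ and each family
	$\{p_\theta\}$ admit a prediction $p$ such that
	\begin{equation}\label{eq:mix}
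		\tau_\mu(\nu)+\ell_x(p)-\inner{\nu,\alpha(x)}\le\Phi(\nu)
		\qquad\text{for all $x\in X$ and $\nu\in\DT$.}
	\end{equation}
\end{definition}

This is the condition of \citet[Definition~2]{Reid:2014} written out. For
differentiable $\Phi$, they require
$\ell_x(p)\le-\Phi^*(-\lambda^\Phi(\mu)-\alpha(x))$, where
\[
	\Phi^*(v):=\sup_{\nu\in\DT}\inner{\nu,v}-\Phi(\nu),
	\qquad
	\lambda^\Phi(\mu):=\Phi^*(\nabla\Phi(\mu))\ones-\nabla\Phi(\mu).
\]
Since $\tau_\mu\le\Phi$, the supremum for $v=\nabla\Phi(\mu)$ is attained at
$\nu=\mu$, and so $\inner{\nu,-\lambda^\Phi(\mu)}=\tau_\mu(\nu)$. Their
requirement thus reads
$\ell_x(p)\le\inf_\nu\{\Phi(\nu)-\tau_\mu(\nu)+\inner{\nu,\alpha(x)}\}$, which is
\eqref{eq:mix}. The conjugate plays no further part.

\section{The Aggregating Strategy}

Record the regret of round $t$, and the state of the game after it, as the planes
\[
	r^t(\nu):=\ell_{x^t}(p^t)-\sum_\theta\nu(\theta)\,\ell_{x^t}(p^t_\theta),
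	\qquad
	h^t:=\tau_\pi+r^1+\dots+r^t.
\]

\begin{definition}\label{def:strategy}
	In round $t$ the player picks any minimiser $\mu^{t-1}$ of $\Phi-h^{t-1}$,
	and predicts any $p^t$ that satisfies \eqref{eq:mix} for $\mu^{t-1}$ and
	$\{p^t_\theta\}$.
\end{definition}

The plane $h^{t-1}$ depends only on earlier rounds, and $\Phi$-mixability
supplies $p^t$, so this is a legitimate strategy.

\subsection{The proof of Theorem~\ref{thm:main}}\label{sub:proof}

\begin{proof}
	The bound \eqref{eq:main} says that $r^1+\dots+r^T\le\Phi-\tau_\pi$, that is,
	$h^T\le\Phi$. At the start, $h^0=\tau_\pi\le\Phi$. If $h^{t-1}\le\Phi$, then
	\begin{equation}\label{eq:step}
		h^t\;=\;h^{t-1}+r^t\;\le\;\tau_{\mu^{t-1}}+r^t\;\le\;\Phi,
	\end{equation}
	by Lemma~\ref{lem:tangent} and by \eqref{eq:mix} with $x=x^t$.
\end{proof}

We close the section with four remarks on the scope of this argument.

\paragraph{The original algorithm.}
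The generalised aggregating algorithm (GAA) of \citet{Reid:2014} starts at
$\mu^0=\pi$ and predicts in the same way. Its next mixture $\mu^t$ minimises
$\sum_\theta\nu(\theta)\ell_{x^t}(p^t_\theta)+D_\Phi(\nu,\mu^{t-1})$ over $\nu$,
and hence minimises $\Phi-(\tau_{\mu^{t-1}}+r^t)$. If $\Phi$ is differentiable at
the iterates, as they assume, then $\tau_{\mu^{t-1}}+r^t$ is a plane, and it lies
below $\Phi$ by \eqref{eq:mix}. Lemma~\ref{lem:tangent} places it below
$\tau_{\mu^t}$. Induction now gives $h^t\le\tau_{\mu^t}\le\Phi$, so the GAA
satisfies \eqref{eq:main} too. The minimisers need not be unique or interior.

\paragraph{Entropies with infinite slope.}
The proof uses \eqref{eq:mix} only at points $\mu$ whose tangent lies above a
plane and is therefore finite. For the Shannon entropy on a finite simplex, and
for any entropy with infinite slope at the boundary, we have
$\tau_\mu(\nu)=-\infty$ when $\mu$ is on the boundary and $\nu$ is interior. For
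these entropies it is enough to assume \eqref{eq:mix} at interior $\mu$, so
nothing depends on how the original definition is read at the boundary.

\paragraph{Infinite losses and boundary priors.}
Let $\Theta$ be finite, allow losses equal to $+\infty$, and read \eqref{eq:mix}
as $\ell_x(p)\le\inner{\nu,\alpha(x)}+D_\Phi(\nu,\mu)$ with $0\cdot\infty=0$. Let
$F^0$ be a face of $\DT$ on which $\tau_\pi$ is a plane. Let $F^t\subseteq F^0$
consist of the distributions supported on experts with $L^t_\theta<\infty$. In
Definition~\ref{def:strategy}, minimise over $F^{t-1}$, and predict arbitrarily
if it is empty. If $h^{t-1}\le\Phi$ on $F^{t-1}$, then Lemma~\ref{lem:tangent},
applied to that face, gives $h^{t-1}\le\tau_{\mu^{t-1}}$ there. If $F^t$ is
nonempty, mixability with any $\nu\in F^t$ then shows that $\ell_{x^t}(p^t)$ is
finite, and \eqref{eq:step} holds on $F^t$. Thus \eqref{eq:main} holds on $F^T$,
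and on the rest of $F^0$ its right-hand side is infinite.

Taking $F^0=\DT$ extends Theorem~\ref{thm:main} to infinite losses with no
condition on the Bayes risk. For the Shannon entropy, taking $F^0$ to be the
smallest face containing $\pi$ also covers priors on the boundary, because
$D_\Phi(\cdot,\pi)$ is infinite off that face.

\paragraph{Entropies with kinks.}
The weaker smoothness assumption in Theorem~\ref{thm:main} could not come from an
analysis of the GAA. Take two experts, binary log loss, $\pi=(\frac23,\frac13)$
and $\Phi(\nu)=-H(\nu)+|z-\frac12|$, where $z=\nu(1)$. Then $D_\Phi\ge\KL$, so by
Jensen's inequality the prediction $p=\sum_\theta\mu(\theta)p_\theta$ satisfies
\eqref{eq:mix}. Let the experts give the observed outcome the probabilities
$(\frac18,\frac12)$ in odd rounds and $(\frac12,\frac14)$ in even rounds.

From $\pi$, the GAA minimises
$\KL(\nu,(\frac13,\frac23))+2\max\{\frac12-z,0\}$. The left and right derivatives
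at $z=\frac12$ are $\log2-2<0$ and $\log2>0$, so it moves to
$(\frac12,\frac12)$. The divergence from that point equals $\KL$, so the next
update is Bayes' rule, which returns to $\pi$. In each pair of rounds the player
loses $-\log(\frac14\cdot\frac38)$ and the second expert loses $-\log\frac18$.
The regret therefore grows by $\log\frac43$ every two rounds. The strategy of
Definition~\ref{def:strategy} keeps it at most
$D_\Phi(\delta_2,\pi)=1+\log3$.

\section{Future Work}

Beyond mixability and convexity, the proof uses two things that the original
proof also uses. Each suggests a question.

\subsection*{Differentiability at the prior}

We need this only so that $h^0=\tau_\pi$ is a plane. At a kink, the induction can
start from any plane $h^0\le\Phi$ that touches $\Phi$ at $\pi$, and it bounds the
regret to $\nu$ by $\Phi(\nu)-h^0(\nu)$. This can exceed $D_\Phi(\nu,\pi)$. We
leave open whether an equally short argument gives the smaller constant.

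\subsection*{Existence of minimisers}

For infinite $\Theta$ and bounded vectors, attainment can be dropped at an
arbitrarily small cost. \citet{Ekeland:1974} shows that if $f$ is a real-valued,
lower semi-continuous function bounded below on a complete metric space, then for
each $\varepsilon>0$ some $\mu$ satisfies $f(\mu)\le f(\nu)+\varepsilon d(\nu,\mu)$
for all $\nu$. Take $f=\Phi-h$ and let $d\le1$ be total variation distance. The
proof of Lemma~\ref{lem:tangent} then gives $h-\varepsilon\le\tau_\mu$. Lowering
the plane by $\varepsilon2^{-t}$ in round $t$ yields \eqref{eq:main} with
$\varepsilon$ added to the right-hand side. It would be interesting to know when
this extra term can be removed.

\begin{thebibliography}{99}

\bibitem[Blackwell(1956)]{Blackwell:1956}
D.~Blackwell.
\newblock An analog of the minimax theorem for vector payoffs.
\newblock \emph{Pacific Journal of Mathematics}, 6(1):1--8, 1956.

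\bibitem[Cesa-Bianchi and Lugosi(2006)]{Cesa-Bianchi:2006}
N.~Cesa-Bianchi and G.~Lugosi.
\newblock \emph{Prediction, Learning, and Games}.
\newblock Cambridge University Press, 2006.

\bibitem[Chen and Teboulle(1993)]{Chen:1993}
G.~Chen and M.~Teboulle.
\newblock Convergence analysis of a proximal-like minimization algorithm using
Bregman functions.
\newblock \emph{SIAM Journal on Optimization}, 3(3):538--543, 1993.

\bibitem[Chernov et~al.(2010)]{Chernov:2010}
A.~Chernov, Y.~Kalnishkan, F.~Zhdanov, and V.~Vovk.
\newblock Supermartingales in prediction with expert advice.
\newblock \emph{Theoretical Computer Science}, 411:2647--2669, 2010.
arXiv:1003.2218.

\bibitem[Ekeland(1974)]{Ekeland:1974}
I.~Ekeland.
\newblock On the variational principle.
\newblock \emph{Journal of Mathematical Analysis and Applications},
47(2):324--353, 1974.

\bibitem[McMahan(2017)]{McMahan:2017}
H.~B. McMahan.
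\newblock A survey of algorithms and analysis for adaptive online learning.
\newblock \emph{Journal of Machine Learning Research}, 18(90):1--50, 2017.

\bibitem[Mhammedi and Williamson(2018)]{Mhammedi:2018}
Z.~Mhammedi and R.~C. Williamson.
\newblock Constant regret, generalized mixability, and mirror descent.
\newblock In \emph{Advances in Neural Information Processing Systems 31}, 2018.
arXiv:1802.06965.

\bibitem[Reid et~al.(2014)]{Reid:2014}
M.~D. Reid, R.~M. Frongillo, and R.~C. Williamson.
\newblock Generalised mixability, constant regret, and Bayesian updating.
\newblock arXiv:1403.2433, 2014.

\bibitem[Reid et~al.(2015)]{Reid:2015}
M.~D. Reid, R.~M. Frongillo, R.~C. Williamson, and N.~Mehta.
\newblock Generalized mixability via entropic duality.
\newblock In \emph{Proceedings of the 28th Conference on Learning Theory}, PMLR
40:1501--1522, 2015. Preliminary version: arXiv:1406.6130.

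\bibitem[Savage(1971)]{Savage:1971}
L.~J. Savage.
\newblock Elicitation of personal probabilities and expectations.
\newblock \emph{Journal of the American Statistical Association},
66(336):783--801, 1971.

\bibitem[Vovk(1990)]{Vovk:1990}
V.~Vovk.
\newblock Aggregating strategies.
\newblock In \emph{Proceedings of the Third Annual Workshop on Computational
Learning Theory}, pages 371--383, 1990.

\bibitem[Vovk(1998)]{Vovk:1998}
V.~Vovk.
\newblock A game of prediction with expert advice.
\newblock \emph{Journal of Computer and System Sciences}, 56(2):153--173, 1998.

\end{thebibliography}

\end{document}
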